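# Revealing graph bandits for maximizing global influence with any number of seeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a learner that repeatedly chooses $k$ seeds in an unknown undirected network with $d$ nodes. Influence spreads by independent cascades, and the learner sees only the set of nodes reached by each seed. We determine the minimax regret of this problem up to logarithmic factors. If the best $k$ seeds reach at most $r$ nodes on average, where $16k\le r\le d$, the minimax regret after $n$ rounds is $\min(rn,\sqrt{drn})$. This rate is measured against the exact optimum. It does not depend on the number of seeds, the number of edges, or the depth of the cascades. In particular, when a constant fraction of the network can be reached, polylogarithmically many campaigns suffice to seed it almost optimally. Our main tool is a Bernstein inequality for sums over the clusters of bond percolation, valid on every finite graph and for all edge probabilities.

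## 1 Introduction

In *revealing graph bandits* (Carpentier and Valko, 2016), an advertiser who does not know a social network offers a product to one user and learns, through a promotional code, who was influenced. Carpentier and Valko showed that when influence is mutual, this feedback can identify an influential user long before every user has been tried. Their model has one seed per round, and influence stops at the neighbors of that seed. They asked for extensions to the propagation models of Kempe et al. (2003), where many seeds are chosen and influence cascades through the whole graph.

Can the advertiser still learn without scanning the network? There are now about $d^2$ unknown probabilities and $d^k$ actions. The values of the seeds interact, and near a phase transition they are very sensitive to the probabilities.

We answer this question for the independent cascade model on arbitrary undirected networks. Our algorithm, CLARE, has regret $\widetilde O(\sqrt{drn})$ against the best $k$ seeds, and we prove a matching lower bound. Learning therefore starts after about $d/r$ rounds, which is the time that $r$ conversions per round need to add up to the size of the network. The budget $k$ matters only through $r$.

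The main difficulty is to remove the dependence on $k$. Comparing $d^k$ actions costs a factor $k\log d$. To recover it, the $k$ clusters seen in one round must be worth $k$ independent observations, although they come from the same random graph. We prove that they are, up to a factor $\log^2 d$: *every* additive statistic of percolation clusters concentrates as if the clusters formed a Poisson process. To our knowledge, this inequality is new.

*Online influence maximization* has mostly been approached by estimating edge probabilities (Chen et al., 2016; Wen et al., 2017). On dense graphs this gives regret $\widetilde O(d^3\sqrt n)$ with edge-level feedback (Wang and Chen, 2017). With activation times it gives $\widetilde O(d^{7/2}\sqrt n)$, multiplied by a problem dependent constant (Zhang et al., 2022). Vaswani et al. (2017) use the same feedback as we do, but optimize a surrogate objective. These results also cover directed graphs, which ours do not. Khim et al. (2016) study an adversarial version. For one seed on an undirected graph, their bounds are $O(d^{3/2}\sqrt n)$ and $\Omega(d\sqrt n)$ in our normalization. Olkhovskaya et al. (2018) compete with a quantile of the nodes in specific random graph models. Our bound is never larger than $\widetilde O(d\sqrt n)$, for any budget and any undirected graph.

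In the *offline* problem, reverse sampling (Borgs et al., 2014) needs $\widetilde O(kd/r)$ single-node samples for constant relative accuracy. Averaging whole live-edge graphs needs $\widetilde O(k\tau)$ samples for cascades of depth $\tau$ (Sadeh et al., 2020; Spaeh et al., 2026). Seddighin (2026) and Zhang (2026) recently removed the factor $k$ from the offline running time. Zhang does so by spending a small part of the budget on random seeds, a device that we also use.

Our concentration proof starts from the cancellation argument of Aizenman et al. (1987), in the martingale form of Hutchcroft (2020). It then passes from first-order bounds on restrictions to the full variance, as is common in the analysis of Boolean functions. The algorithm uses implicit exploration (Kocák et al., 2014), and its analysis uses the link between stability and generalization (Bousquet and Elisseeff, 2002). The idea of stabilizing a covering problem by exponential weights comes from private set cover (Gupta et al., 2010).

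## 2 Global influence bandit settings

### 2.1 Description of the problem

The network has node set $[d]$, with $d\ge2$. Each unordered pair $e$ of nodes has an unknown probability $p_e\in[0,1]$, and missing edges have $p_e=0$. In an independent cascade, each newly influenced node $i$ tries once to influence each uninfluenced node $j$, and succeeds with probability $p_{\{i,j\}}$.

Each pair is tried at most once, so we use the standard equivalent description. A *configuration* $\omega$ consists of independent variables $\omega_e\sim\mathrm{Bernoulli}(p_e)$. Its *clusters* are the node sets of the connected components of $\{e:\omega_e=1\}$. The seeds influence the union of their clusters.

Fix a budget $1\le k\le d$. An *action* is a tuple $A\in\mathcal A=[d]^k$, with repetitions allowed. In round $t$, the learner chooses $A_t$ and a fresh configuration $\omega_t$ is drawn. The cluster of each seed is *revealed*, and the reward is the size of the union of these clusters. No edges or activation times are revealed. An advertiser obtains this feedback by launching the seeds one after another, each with its own promotional code.

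For a nonempty set $C\subseteq[d]$, let $\nu(C)$ be the probability that $C$ is a cluster. Let $\chi_A(C)$ be $1$ if some entry of $A$ lies in $C$, and $0$ otherwise. The influence of $A$ and the optimal influence are

$$f(A)=\sum_C\nu(C)\,|C|\,\chi_A(C),\qquad r_\star=\max_{A\in\mathcal A}f(A)=f(A^\star).$$

We write $\chi_\star=\chi_{A^\star}$. If $L_n$ is the total reward over $n$ rounds, the expected regret is

$$\mathbb E[R_n]=nr_\star-\mathbb E[L_n].$$

The letter $c$ denotes universal constants that may change from line to line.

### 2.2 Baseline comparison: Drawing the seeds independently

We first consider a learner that draws its $k$ seeds independently from one distribution. This makes the objective concave, as in Dughmi et al. (2011), at the price of a factor

$$\alpha_k=1-(1-1/k)^k\ge1-1/e.$$

Exponential weights with side observations (Alon et al., 2013) then give the following.

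**Theorem 1** (proof in Appendix A). *For every $\varepsilon\in(0,1/2]$, there is a polynomial-time learner such that*

$$\alpha_k\,nr_\star-\mathbb E[L_n]\le2\varepsilon r_\star n+\frac{2d\log d}{\varepsilon}.$$

For $k=1$, this bounds the regret. For $k\ge2$, it allows a constant fraction of the influence to be lost forever. To reach the optimum, the learner has to find out which seeds work well together.

## 3 The CLARE algorithm and results

CLARE keeps a distribution $\pi$ over actions and never estimates an edge probability. A revealed cluster is informative about every action that meets it, so the relevant quantity is

$$q_\pi(C)=\sum_A\pi(A)\chi_A(C).$$

A fraction $\varepsilon$ of the seeds are replaced by uniformly random nodes, called *probes*. The probes almost always catch the large clusters, which therefore need not be learned. They also discover small clusters that $\pi$ rarely meets, and CLARE gives a bonus for meeting those.

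**Definition 1.** For $\varepsilon\in(0,1/2]$, set

$$\Lambda=8(1+2\log d)^2,\quad\beta=\frac{\varepsilon k}{d},\quad b=\frac{\log(d/\varepsilon)}{\beta},\quad\rho=\frac1{260\,b},\quad w=\frac{32\rho}{\beta\Lambda}.$$

A nonempty set $C$ is **small** if $|C|\le b$. For a small $C$, let $\delta_C=\rho|C|\le1/260$, and define its **bonus** $\psi_C$ on $[0,1]$ by

$$\psi_C(q)=\int_0^qh_C(x)\,dx,\qquad h_C(q)=\frac{\delta_C(1-q)}{\delta_C+q}.$$

The function $h_C$ decreases from $1$ to $0$, so $\psi_C$ is increasing and concave. Note also that $w\le\log2$.

We extend functions of actions to distributions by linearity, and write $H$ for the Shannon entropy.

> **Algorithm 1. CLARE: Cluster revelator**
>
> **Input:** $d$, $k$, $\varepsilon$. Let $\pi$ be uniform on $\mathcal A$.
>
> **For** $N=1,2,4,\dots$, run the following *epoch*.
>
> 1. **Play.** Draw $2N$ actions independently from $\pi$. Independently replace each entry, with probability $\varepsilon$, by a probe. Play the resulting actions $A_1,\dots,A_{2N}$.
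> 2. **Estimation.** With $N_C=\sum_{t\le N}\chi_{A_t}(C)$, set
> $$\widehat f(A)=\sum_{t\le N}\ \sum_{\text{small }C\text{ revealed in round }t}\frac{|C|\,\chi_A(C)}{N_C+N\delta_C},$$
> where each cluster is counted once per round.
> 3. **Probing.** Let $\mathcal P$ list the small clusters of the probes in rounds $N+1,\dots,2N$, with one entry for each such probe.
> 4. **Update.** With $\eta=\rho N/\Lambda$, replace $\pi$ by the maximizer, over distributions $\mu$ on $\mathcal A$, of
> $$H(\mu)+\eta\widehat f(\mu)+w\sum_{C\in\mathcal P}\psi_C\big(q_\mu(C)\big).$$

Our main result is the following.

**Theorem 2** (proof in Section 5). *For every undirected network, every $k$, every $\varepsilon\in(0,1/2]$, and every $n$, CLARE satisfies*

$$\mathbb E[R_n]\le24\,\varepsilon r_\star n+c\,\frac d\varepsilon\log^5(d/\varepsilon)\log(2n).$$

*If $r_\star\le r\le d$, a choice of $\varepsilon$ depending only on $d$, $r$, and $n$ gives*

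$$\mathbb E[R_n]\le c\min\left(rn,\ \sqrt{drn}\,\log^3(2dn)\right).$$

**Remark 1.** The first bound requires no knowledge of the network or the horizon. In the second, one may always take $r=d$.

Taking $\varepsilon=\gamma/48$ in the first bound gives the number of rounds needed to learn.

**Corollary 1.** *For $\gamma\in(0,1)$, CLARE achieves $\mathbb E[L_n]\ge(1-\gamma)nr_\star$ whenever*

$$\frac n{\log(2n)}\ge c\,\frac{d}{\gamma^2r_\star}\log^5(2d/\gamma).$$

The rate of Theorem 2 is optimal up to logarithmic factors, simultaneously in all four parameters.

**Theorem 3** (proof in Appendix B). *Let $16k\le r\le d$ and $n\ge1$. For every learner, there is an undirected network with $r_\star\le r$ on which*

$$\mathbb E[R_n]\ge\frac1{768}\min\left(rn,\sqrt{drn}\right).$$

*This holds even if the learner knows the edge set and sees the state of every edge incident to an influenced node.*

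We end the section with the inequality behind Theorem 2. For a real function $\varphi$ on nonempty node sets, let

$$X_\varphi(\omega)=\sum_{C\text{ cluster of }\omega}\varphi(C),\qquad\nu(\varphi)=\mathbb E[X_\varphi]=\sum_C\nu(C)\varphi(C).$$

**Theorem 4** (proof in Section 4). *For all edge probabilities and every $\varphi$,*

$$\operatorname{Var}(X_\varphi)\le\tfrac14\Lambda\,\nu(\varphi^2).$$

*If moreover $\|\varphi\|_\infty\le1/\Lambda$, then*

$$\log\mathbb E\big[e^{X_\varphi}\big]\le\nu(\varphi)+\Lambda\,\nu(\varphi^2).$$

**Remark 2.** A Poisson process with intensity $\nu$ would have variance $\nu(\varphi^2)$. Theorem 4 does not follow from negative dependence. Indeed, for two disjoint sets, the events of being a cluster are positively correlated through their shared boundary. The theorem assumes neither monotonicity of $\varphi$ nor distance from criticality.

## 4 Proof of Theorem 4

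Let $m=\binom d2$ and $\ell=1+2\log d$, so that $1+\log m\le\ell$ and $\Lambda=8\ell^2$. We first bound the variance explained by single edges.

**Lemma 1.** *Let $s_e=\operatorname{Var}\big(\mathbb E[X_\varphi\mid\omega_e]\big)$. For all edge probabilities in $[0,1]$,*

$$\sum_es_e\le2\ell\,\nu(\varphi^2).$$

*Proof.* Let $a_e=\operatorname{Cov}(X_\varphi,\omega_e)/(p_e(1-p_e))$, with $a_e=0$ if $p_e\in\{0,1\}$. Then

$$s_e=a_e^2p_e(1-p_e)=a_e\operatorname{Cov}(X_\varphi,\omega_e).$$

Put $W=\sum_es_e$, which we may assume is positive. Let $E(C)$ be the set of pairs with at least one endpoint in $C$, and define

$$Z(C)=\sum_{e\in E(C)}a_e(\omega_e-p_e),\qquad Q(C)=\sum_{e\in E(C)}s_e.$$

The event that $C$ is a cluster is independent of $\omega_e$ for $e\notin E(C)$. With sums over the clusters of $\omega$, the Cauchy–Schwarz inequality therefore gives

$$W=\mathbb E\sum_C\varphi(C)Z(C)\le\sqrt{\nu(\varphi^2)\ \mathbb E\sum_CZ(C)^2}.\tag{1}$$

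Let $C(v)$ be the cluster of $v$. Since $Z(C)=0$ whenever $Q(C)=0$, we can distribute each term $Z(C)^2$ over the pairs of $E(C)$ in proportion to $s_e$. This yields

$$\sum_CZ(C)^2\le\sum_{e:\,s_e>0}s_e\sum_{v\in e}\frac{Z(C(v))^2}{Q(C(v))}.\tag{2}$$

Fix $e$ with $s_e>0$ and $v\in e$. Explore the cluster of $v$ by querying $e$ first. Then repeatedly query a new pair having an endpoint already known to be connected to $v$. The exploration stops after querying exactly the pairs in $E(C(v))$.

Let $Z_i$ and $Q_i$ be the partial sums after $i$ queries, frozen once the exploration stops. We have $\mathbb E[Z_1^2/Q_1]=1$. For $i\ge2$, the value $Q_i$ is determined before the $i$th answer, so

$$\mathbb E\left[\frac{Z_i^2}{Q_i}\,\middle|\,\text{first }i-1\text{ answers}\right]=\frac{Z_{i-1}^2+Q_i-Q_{i-1}}{Q_i}\le\frac{Z_{i-1}^2}{Q_{i-1}}+\log\frac{Q_i}{Q_{i-1}}.$$

Summing over $i$ shows that $\mathbb E[Z(C(v))^2/Q(C(v))]\le1+\log(W/s_e)$. The distribution $(s_e/W)_e$ has entropy at most $\log m$, so (2) gives

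$$\mathbb E\sum_CZ(C)^2\le2\sum_{e:\,s_e>0}s_e\left(1+\log\frac W{s_e}\right)\le2\ell W.$$

Substituting into (1) proves the lemma. ∎

**Revealing the least informative edge first.** Reveal all $m$ pairs one at a time, and consider the Doob martingale of $X_\varphi$. At each step, choose the unrevealed pair that gives the increment of smallest conditional variance.

Consider the step at which $j$ pairs remain. Let $D_j$ be its increment and $v_j$ the conditional variance of $D_j$. Let $V_j$ be the conditional expectation of $X_{\varphi^2}$ just before this step. Given the past, $\omega$ is again a configuration with independent edges, where the revealed pairs have probability $0$ or $1$. Lemma 1 applies to this conditional law. Since a minimum is at most an average,

$$v_j\le\frac{2\ell V_j}{j}.\tag{3}$$

As $\mathbb E[V_j]=\nu(\varphi^2)$ and $\sum_{j\le m}1/j\le\ell$, we get

$$\operatorname{Var}(X_\varphi)=\mathbb E\sum_jv_j\le2\ell^2\nu(\varphi^2).$$

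**Exponential moments.** Suppose $\|\varphi\|_\infty\le1/\Lambda\le1/8$. Opening one edge either changes nothing or replaces two clusters by their union. Hence $|2D_j|\le6\|\varphi\|_\infty\le1$. The bound $e^x\le1+x+x^2$ for $x\le1$ then gives

$$\mathbb E\exp\Big(2\big(X_\varphi-\nu(\varphi)\big)-4\sum_jv_j\Big)\le1.$$

By Cauchy–Schwarz,

$$\mathbb E\,e^{X_\varphi-\nu(\varphi)}\le\big(\mathbb E\,e^{4\sum_jv_j}\big)^{1/2}.$$

By (3), $4\sum_jv_j$ is at most a convex combination of the variables $\Lambda V_j$, with deterministic weights proportional to $1/j$. Applying Jensen's inequality to this combination, and then to each conditional expectation, gives

$$\mathbb E\,e^{4\sum_jv_j}\le\mathbb E\,e^{\Lambda X_{\varphi^2}}.$$

Writing $K(\varphi)=\log\mathbb E\,e^{X_\varphi}$, we have shown that

$$K(\varphi)\le\nu(\varphi)+\tfrac12K(\Lambda\varphi^2).\tag{4}$$

The function $g=\Lambda\varphi^2$ satisfies $0\le g\le1/\Lambda$, and so $\Lambda g^2\le g$. Applying (4) to $g$ gives $K(g)\le\nu(g)+\frac12K(g)$, that is, $K(g)\le2\nu(g)$. Substituting this into (4) completes the proof of Theorem 4. ∎

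We use the theorem through the following consequence.

**Lemma 2.** *Let $(\omega_t)$ be finitely many independent configurations. For $a$ in a finite set $I$, let $(\varphi_t^a)_t$ be fixed functions bounded in absolute value by $1/\Lambda$. Then*

$$\mathbb E\max_{a\in I}\sum_t\Big[X_{\varphi_t^a}(\omega_t)-\nu(\varphi_t^a)-\Lambda\,\nu\big((\varphi_t^a)^2\big)\Big]\le\log|I|.$$

*Proof.* By Theorem 4, the exponential of each sum has expectation at most one. Bound the maximum by the logarithm of the sum of these exponentials, and apply Jensen's inequality. ∎

The maximum in Lemma 2 also bounds the average under any distribution on $I$, even one that depends on the data.

## 5 Proof of Theorem 2

Throughout this section, functions of $C$ are set to zero on sets that are not small. We write

$$\langle g\rangle=\sum_{C\text{ small}}\nu(C)\,|C|\,g(C),$$

and often drop the argument $C$. For a distribution $\mu$ on actions, define

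$$\Delta(\mu)=\langle\chi_\star-q_\mu\rangle,\qquad G(\mu)=\langle\delta(1-q_\mu)\rangle,\qquad B(\mu)=\langle\chi_\star h(q_\mu)\rangle.$$

Here $\Delta$ is the gap on small clusters, and $G$ measures what the probes gain. The quantity $B$ measures how poorly $\mu$ observes the clusters of $A^\star$. Both $\Delta$ and $G$ are linear in $\mu$, and $0\le B\le r_\star$.

**The regret of one round.** Suppose $A$ is drawn and then modified by the probes. There are three cases for a set $C$.

- If $C$ is small and $A$ meets it, the played action meets it with probability at least $1-\varepsilon$.
- If $C$ is small and $A$ misses it, a probe meets it with probability at least $1-e^{-\beta|C|}$. By concavity, this is at least $(1-e^{-\beta b})|C|/b\ge130\,\delta_C$.
- If $C$ is not small, a probe meets it with probability at least $1-\varepsilon/d$.

Since $\sum_C\nu(C)|C|=d$ and $r_\star\ge1$, a round that uses $\mu$ has expected regret at most

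$$\Delta(\mu)-130\,G(\mu)+2\varepsilon r_\star.\tag{5}$$

Now fix an epoch with parameter $N$, and condition on all earlier epochs. Let $\pi$ be the distribution used in this epoch and $\pi'$ the updated one. Put

$$q=q_\pi,\qquad q'=q_{\pi'},\qquad z=\frac{k\log d}{\eta}.$$

**First step: the estimator.** Condition on $A_1,\dots,A_N$, which are independent of the configurations. Let $\theta_C=N_C/(N_C+N\delta_C)$. For $A\in\mathcal A$ and $t\le N$, define

$$\varphi_t^A(C)=\eta\,\chi_{A_t}(C)\,\frac{|C|\,\big(\chi_A(C)-\chi_\star(C)\big)}{N_C+N\delta_C}.$$

These functions are bounded by $\eta/(N\rho)=1/\Lambda$, and they satisfy

$$\sum_tX_{\varphi_t^A}(\omega_t)=\eta\big(\widehat f(A)-\widehat f(A^\star)\big),$$

$$\sum_t\Big[\nu(\varphi_t^A)+\Lambda\,\nu\big((\varphi_t^A)^2\big)\Big]=\eta\,\big\langle\theta(\chi_A-\chi_\star)+\theta(1-\theta)|\chi_A-\chi_\star|\big\rangle.$$

Let $\xi_C=(1-\theta_C)(1-N_C/N)$. Then $1-\theta=\delta\theta+\xi\le\delta+\xi$. The expression inside the last brackets vanishes when $\chi_A=\chi_\star$. It equals $2\theta-\theta^2\le1$ when only $A$ meets $C$. It equals $-\theta^2\le-1+2\delta+2\xi$ when only $A^\star$ meets $C$. Lemma 2 therefore gives

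$$\mathbb E\big[\widehat f(\pi')-\widehat f(A^\star)\big]\le\mathbb E\big[-\Delta(\pi')+2G(\pi')+2\langle\chi_\star\xi\rangle\big]+z.\tag{6}$$

We now average over the actions. For a fixed $C$, the count $N_C$ is binomial with parameters $N$ and $\tilde q\ge(1-\varepsilon)q$. Let $a=N\delta$ and $J\sim\mathrm{Bin}(N-1,\tilde q)$. Then

$$\mathbb E[\xi]=(1-\tilde q)\,\mathbb E\left[\frac a{J+a}\right].$$

Size-biasing $J$ and applying Jensen's inequality gives $\mathbb E[J/(J+a)]\ge\mathbb E[J]/(\mathbb E[J]+1+a)$. Since $\mathbb E[J]+1\ge N\tilde q$,

$$\mathbb E[\xi]\le(1-\tilde q)\frac{1+a}{N\tilde q+a}\le h(\tilde q)+\frac1{N\delta}\le2h(q)+\varepsilon+\frac1{N\delta}.$$

The last step uses $h((1-\varepsilon)q)\le2h(q)+2\varepsilon\delta$. The action $A^\star$ meets at most $k$ clusters of any configuration, so

$$\left\langle\frac{\chi_\star}{N\delta}\right\rangle\le\frac k{N\rho}\le\frac z2.$$

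Thus (6) becomes

$$\mathbb E\big[\widehat f(\pi')-\widehat f(A^\star)\big]\le\mathbb E\big[-\Delta(\pi')+2G(\pi')\big]+4B(\pi)+2\varepsilon r_\star+2z.\tag{7}$$

**Second step: the update.** The update maximizes the entropy plus a concave function with bounded gradient. Its maximizer is therefore unique, has full support, and satisfies $\pi'(A)\propto e^{U(A)}$, where

$$U(A)=\eta\widehat f(A)+w\sum_{C\in\mathcal P}h_C(q'(C))\chi_A(C).$$

Consequently,

$$U(A^\star)\le\log\sum_Ae^{U(A)}=U(\pi')+H(\pi')\le U(\pi')+k\log d.$$

Using $q'h(q')\le\delta(1-q')$ and $w/\eta=32/(\beta N)$, we obtain

$$\widehat f(\pi')-\widehat f(A^\star)\ge\widehat B-\widehat G-z,\tag{8}$$

where

$$\widehat B=\frac{32}{\beta N}\sum_{C\in\mathcal P}\chi_\star h(q'),\qquad\widehat G=\frac{32}{\beta N}\sum_{C\in\mathcal P}\delta(1-q').$$

It remains to compare $\widehat B$ and $\widehat G$ with $B(\pi')$ and $G(\pi')$, although $\pi'$ was fitted to $\mathcal P$. We first pass from the probes to the configurations that contain them, and then from these configurations to $\nu$.

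**Third step: stability under one more probe.** Append one small set $C$ to $\mathcal P$, and let $\pi^+$ be the new maximizer. Write $x=q_{\pi'}(C)$ and $y=q_{\pi^+}(C)$. We claim that

$$y\ge x\qquad\text{and}\qquad h_C(y)\ge\tfrac12h_C(x).\tag{9}$$

This is trivial if $C=[d]$. Otherwise $x,y\in(0,1)$.

For entropy plus a concave function, the value at the maximizer $\mu^*$ exceeds the value at any $\mu$ by at least $\mathrm{KL}(\mu\|\mu^*)$. Apply this to both objectives, add the two inequalities, and use data processing:

$$w\big(\psi_C(y)-\psi_C(x)\big)\ge\mathrm{KL}(\pi^+\|\pi')+\mathrm{KL}(\pi'\|\pi^+)\ge(y-x)\log\frac{y(1-x)}{x(1-y)}\ge0.$$

Since $\psi_C$ is strictly increasing, $y\ge x$. Since it is $1$-Lipschitz, the odds $y/(1-y)$ are at most $e^w\le2$ times the odds $x/(1-x)$. The claim follows from the identity

$$h_C(x)=\frac{\delta_C}{\delta_C+(1+\delta_C)\,x/(1-x)}.$$

In the rest of this step and in the next, $t$ ranges over the last $N$ rounds of the epoch. Let $u_t\in[0,1]$ be the fraction of entries in round $t$ that are not probes.

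Condition on $\widehat f$ and on all configurations. The $Nk$ entries are independent. Each is a probe at a given node $v$ with probability $\varepsilon/d$, and is not a probe with probability $1-\varepsilon$. So for each entry and every nonnegative function $F$ of the probes,

$$\mathbb E\big[F\,\mathbf 1\{\text{the entry is a probe at }v\}\big]=\frac{\varepsilon}{d(1-\varepsilon)}\,\mathbb E\big[F^v\,\mathbf 1\{\text{the entry is not a probe}\}\big],$$

where $F^v$ is $F$ evaluated after making that entry a probe at $v$.

Let $C$ be the cluster of $v$ in the round of this entry. Take $F=\chi_\star(C)h_C(q'(C))$, and then $F=\delta_C(1-q'(C))$. By (9), $F^v\ge F/2$ in the first case and $F^v\le F$ in the second. Summing over nodes and entries gives

$$\mathbb E[\widehat B]\ge\frac{16}N\,\mathbb E\sum_tu_t\,X_{|C|\chi_\star h(q')}(\omega_t),\qquad\mathbb E[\widehat G]\le\frac{64}N\,\mathbb E\sum_tX_{|C|\delta(1-q')}(\omega_t).\tag{10}$$

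**Fourth step: from the configurations to their law.** For $A\in\mathcal A$, the function $g_A=|C|\delta(1-\chi_A)$ takes values in $[0,b]$. Lemma 2, applied to $g_A/(\Lambda b)$, gives

$$\mathbb E\max_A\sum_t\big[X_{g_A}(\omega_t)-2\nu(g_A)\big]\le\Lambda bk\log d.$$

Average over $A\sim\pi'$ and use (10). Since $\Lambda k\log d/N=\rho z$ and $64\rho b\le1$,

$$\mathbb E[\widehat G]\le128\,\mathbb E[G(\pi')]+z.\tag{11}$$

The function $h$ is not linear in $\pi'$, but it has the expansion

$$h_C(x)=\sum_{j\ge1}\delta_C(1+\delta_C)^{-j}(1-x)^j.$$

For $T=(T_1,\dots,T_j)\in\mathcal A^j$, let

$$g_T(C)=|C|\,\delta_C(1+\delta_C)^{-j}\,\chi_\star(C)\prod_{i\le j}\big(1-\chi_{T_i}(C)\big).$$

Then

$$|C|\chi_\star h(q')=\sum_{j\ge1}\mathbb E_{T\sim(\pi')^{\otimes j}}[g_T].$$

We have $\rho\le\delta_C\le1$, and so $(1+\delta_C)^{-j}\le e^{-j\delta_C/2}$. Also $x^2e^{-x/2}\le3$ and $x^3e^{-x/2}\le11$ for $x\ge0$. Hence

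$$0\le g_T\le M_j:=\frac1\rho\min\left(\frac3{j^2},\frac{11}{\rho j^3}\right),\qquad\sum_{j\ge1}jM_j\le\frac{c\log(1/\rho)}\rho.$$

The $u_t$ are independent of the configurations. Condition on them and apply Lemma 2 to the functions $-u_tg_T/(2\Lambda M_j)$. This gives

$$\mathbb E\max_{T\in\mathcal A^j}\sum_tu_t\Big[\tfrac12\nu(g_T)-X_{g_T}(\omega_t)\Big]\le2\Lambda M_j\,jk\log d.$$

Average over $T\sim(\pi')^{\otimes j}$ and sum over $j$, noting that all series converge absolutely. With (10), we get

$$\mathbb E[\widehat B]\ge\frac8N\,\mathbb E\Big[B(\pi')\sum_tu_t\Big]-cz\log(1/\rho).$$

Since $B\le r_\star$ and $\mathbb E[1-u_t]=\varepsilon$, it follows that

$$\mathbb E[\widehat B]\ge8\,\mathbb E[B(\pi')]-8\varepsilon r_\star-cz\log(1/\rho).\tag{12}$$

**Conclusion.** Combining (7), (8), (11), and (12),

$$\mathbb E\big[\Delta(\pi')-130\,G(\pi')\big]\le4B(\pi)-8\,\mathbb E[B(\pi')]+10\varepsilon r_\star+cz\log(1/\rho).$$

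By Definition 1, the last term is at most $\Gamma/N$, where $\Gamma=c\,(d/\varepsilon)\log^5(d/\varepsilon)$.

Let $\pi_i$ be the distribution used in epoch $i$, which has $2^i$ rounds, and let $B_i=\mathbb E[B(\pi_i)]$. By (5), the expected regret of epoch $i+1$ is at most

$$8\cdot2^iB_i-8\cdot2^{i+1}B_{i+1}+12\,\varepsilon r_\star2^{i+1}+4\Gamma.$$

The first two terms telescope, leaving at most $16B_1\le16r_\star$. The first epoch costs at most $2r_\star$.

Every round has nonnegative expected regret, so we may complete the last epoch. This gives at most $2n$ rounds and $\log_2(n+1)$ epochs. Therefore

$$\mathbb E[R_n]\le18r_\star+24\,\varepsilon r_\star n+4\Gamma\log_2(n+1).$$

Since $r_\star\le d$, this proves the first bound.

For the second bound, let $\varepsilon=\min\big(1/2,\ \sqrt{d/(rn)}\,\log^3(2dn)\big)$. If $\varepsilon=1/2$, the trivial bound $rn$ suffices. Otherwise $1/\varepsilon\le\sqrt n$, and we substitute into the first bound. ∎

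### 5.1 Discussion

**Lower bound.** Theorem 3 allows a known edge set and edge-level feedback, while CLARE uses neither. In the minimax sense, this extra information is worth at most logarithmic factors on undirected networks.

**Large scale setting.** If $r_\star$ is proportional to $d$, Corollary 1 requires only polylogarithmically many rounds at any fixed accuracy. This holds even when $k$ is proportional to $d$ and there are exponentially many actions.

**Computation.** CLARE maintains a distribution over $d^k$ actions, so Theorem 2 is a statistical result. A polynomial-time learner with the same regret would give a randomized approximation scheme for the offline problem, which is APX-hard (Khanna and Lucier, 2014). Theorem 1 attains the rate $\sqrt{drn\log d}$ in polynomial time against the usual $1-1/e$ benchmark.

## 6 Conclusion

With mutual influence, revealed sets suffice to learn optimal seeds for independent cascades at the rate $\sqrt{drn}$, for any budget. Two questions are left open here. The first is the sharp rate when the clusters of the $k$ seeds are pooled into one anonymous set, which our analysis does not cover. The second is whether the factor $\log^2d$ in Theorem 4 can be replaced by a universal constant.

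## Appendix A. Proof of Theorem 1

Let $u$ be the uniform distribution on $[d]$, and set $x_1=u$ and $\eta=\varepsilon/(2d)$. In round $t$, draw $k$ independent seeds from $y_t=(1-\varepsilon)x_t+\varepsilon u$. For a node $v$ in a revealed cluster $C$, set

$$g_t(v)=\frac{k|C|\,(1-y_t(C))^{k-1}}{1-(1-y_t(C))^k},$$

and set $g_t(v)=0$ for all other nodes. Update $x_{t+1}(v)\propto x_t(v)e^{\eta g_t(v)}$.

The conditional expected reward is $F(y_t)$, where

$$F(y)=\sum_C\nu(C)|C|\big(1-(1-y(C))^k\big).$$

This function is concave on the simplex, and the conditional mean of $g_t$ is $\nabla_t:=\nabla F(y_t)$.

The inequality $1-(1-s)^k\ge ks(1-s)^{k-1}$ on $[0,1]$ gives

$$g_t(v)\le\frac{|C|}{y_t(C)}\le\frac d\varepsilon\qquad\text{and}\qquad y_t\cdot\nabla_t\le F(y_t)\le r_\star.$$

Since $x_t\le2y_t$, we have $x_t\cdot\nabla_t\le2r_\star$, and

$$\mathbb E\Big[\sum_vx_t(v)g_t(v)^2\,\Big|\,x_t\Big]\le2\sum_C\nu(C)\,k|C|^2(1-y_t(C))^{k-1}=2d\,u\cdot\nabla_t.$$

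As $\eta g_t\le1$, the standard exponential-weights inequality holds for every distribution $x^\star$:

$$\sum_t(x^\star-x_t)\cdot g_t\le\frac{\log d}\eta+\eta\sum_t\sum_vx_t(v)g_t(v)^2.$$

Taking expectations,

$$\mathbb E\sum_t(x^\star-x_t-\varepsilon u)\cdot\nabla_t\le\frac{2d\log d}\varepsilon.$$

Now $x^\star-y_t=(x^\star-x_t-\varepsilon u)+\varepsilon x_t$, so concavity gives

$$nF(x^\star)-\mathbb E[L_n]\le\frac{2d\log d}\varepsilon+2\varepsilon r_\star n.$$

Take $x^\star$ to be the empirical distribution of the entries of $A^\star$. Every set met by $A^\star$ has $x^\star(C)\ge1/k$, so $F(x^\star)\ge\alpha_kr_\star$. ∎

## Appendix B. Proof of Theorem 3

Set

$$s=\Big\lfloor\frac r{16k}\Big\rfloor,\qquad M=\Big\lfloor\frac d{2s}\Big\rfloor,\qquad\lambda=\frac kM,\qquad\gamma=\frac14\min\Big(1,\sqrt{\frac d{rn}}\Big).$$

Then $sk\ge r/32$ and $\lambda\le\min\big(1/8,\ r/(4d)\big)$.

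Build $M$ disjoint gadgets, and leave any remaining nodes isolated. A gadget consists of two cliques of $s$ nodes, whose edges have probability one, joined by a single bridge. Each gadget is independently *good* with probability $\lambda$, and *bad* otherwise. Its bridge has probability $1/2+\gamma$ if it is good and $1/2$ if it is bad. Every such network has $r_\star\le2sk\le r$.

One seed in a gadget earns $3s/2$ on average, plus $\gamma s$ if the gadget is good. Two or more seeds in one gadget earn at most $2s$ together. Hence every action earns at most $3sk/2$, plus $\gamma s$ for each good gadget that it meets.

Let $Y$ be the number of good gadgets. The optimum earns at least $3sk/2+\gamma s\min(k,Y)$. Since $Y$ has mean $k$ and variance at most $k$,

$$\mathbb E[\min(k,Y)]=k-\tfrac12\mathbb E|Y-k|\ge k/2.$$

Let $T_a$ be the number of rounds in which gadget $a$ contains a seed, and let $t_a=\mathbb E[T_a\mid a\text{ bad}]$. Since $\sum_aT_a\le kn$,

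$$\sum_at_a\le\frac{kn}{1-\lambda}\le\frac{8kn}7.$$

The feedback depends on the bridge of $a$ only in those $T_a$ rounds. Also, $\mathrm{KL}\big(\mathrm{Ber}(1/2)\,\|\,\mathrm{Ber}(1/2+\gamma)\big)\le4\gamma^2$. Apply the chain rule to the joint law of the history and the labels of the other gadgets. Pinsker's inequality then gives

$$\mathbb E[T_a\mid a\text{ good}]\le t_a+n\gamma\sqrt{2t_a}.$$

By Cauchy–Schwarz,

$$\mathbb E\sum_{a\text{ good}}T_a\le kn\left(\frac{8\lambda}7+\gamma\sqrt{\frac{16\lambda n}7}\right)\le kn\left(\frac17+\frac1{2\sqrt7}\right)\le\frac{kn}3.$$

The regret, averaged over the random network, is therefore at least

$$\gamma skn\left(\frac12-\frac13\right)\ge\frac1{768}\min\left(rn,\sqrt{drn}\right).$$

Some network in the family has at least this regret. ∎
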